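# The Exact Minimax Regret of Heavy-Tailed Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic Markov decision processes whose adversarial losses have only a bounded moment of order $\alpha\in(1,2)$ (HTMDPs). Existing Best-of-Both-Worlds (BoBW) bounds have the right power of the number of episodes $T$, but they lose polynomial factors and describe only the worst transition kernel. We characterize the minimax regret of every finite HTMDP to leading order, constant included. A learner who knows the kernel $P$ has minimax regret $(v_\alpha(P)+o(1))\sigma T^{1/\alpha}$, where $v_\alpha(P)$ solves a variational problem that does not involve $T$. Our main result is that one algorithm, told neither the kernel nor the regime, attains this value for every $P$ and has $O(\log^2T)$ regret on stochastic instances with positive gaps. Thus unknown transitions and BoBW adaptivity are both free to leading order. The first of these statements fails at $\alpha=2$. With many actions, $v_\alpha(P)$ is asymptotically an explicit constant times the largest $1/\alpha$-Tsallis entropy of an occupancy measure, and we attain that value in polynomial time.

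## 1 Introduction

In routing and finance, a few episodes can account for much of the total loss. A natural model assumes only that each loss satisfies $\mathbb E|\ell|^\alpha\le\sigma^\alpha$. The learner may also not know whether the loss distributions are fixed or chosen by an adversary. A BoBW algorithm (Bubeck and Slivkins, 2012) performs well in either case.

Chen et al. (2026) gave the first BoBW algorithms for HTMDPs. With $H$ layers, $S$ states and $A$ actions, their adversarial regret is $\mathrm{poly}(H,S,A)\,\sigma T^{1/\alpha}$ for known transitions. For unknown transitions it is $\widetilde O(\mathrm{poly}(H,S,A)\,\sigma(T^{1/\alpha}+\sqrt T))$, with a larger polynomial and under a sign condition on the losses. They left open both the dependence on $H,S,A$ and the need for that condition. Zhao et al. (2027) removed the condition and reduced the leading term to $\widetilde O(\sigma H^{1+1/\alpha}(SA)^{1-1/\alpha}T^{1/\alpha})$.

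When $\alpha<2$, the term $\sqrt T$ is of lower order. This suggests that knowing the kernel might be worth nothing asymptotically. Bounds that are loose by even a constant factor cannot decide this.

**Challenges.** *i)* The minimax regret of a given kernel has no known formula, so an algorithm must match a benchmark that is defined only implicitly. *ii)* The usual analyses of skipping large losses and restarting after model updates lose factors in the leading term. *iii)* Our optimal adversarial learner increases its learning rate, whereas logarithmic regret is normally obtained by decreasing it. We therefore ask:

> ***Can one algorithm, told neither the kernel nor the regime, match the exact minimax regret of every HTMDP?***

**Our Contributions.** We show that it can whenever $\alpha<2$, with no sign condition.

- For every finite HTMDP with known kernel $P$, the minimax regret divided by $\sigma T^{1/\alpha}$ converges. We identify the limit $v_\alpha(P)$ by a variational formula (Theorem 4.2).
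- One algorithm attains $v_\alpha(P)$ for all unknown $P$ and keeps a self-bounding guarantee of the form given by Chen et al. (Theorem 5.2).
- With many actions, we evaluate $v_\alpha(P)$ and attain it efficiently (Theorems 4.3 and 5.3). This gives the minimax regret over all kernels, with its constant (Corollary 5.4).

The algorithm for general finite MDPs is not computationally efficient. Our lower bounds use the history-dependent adversaries that the model of Chen et al. permits.

## 2 Related Works

**Heavy-Tailed Online Decision Making.** The rate $T^{1/\alpha}$ is due to Bubeck et al. (2013) for bandits and Zhuang and Sui (2021) for MDPs. Huang et al. (2022) used the $1/\alpha$-Tsallis entropy for BoBW bandits, and Zhao et al. (2025) added a compensating bonus. Our scalar inequality (1) is related to the influence function of Catoni (2012). Moment constraints are also dualized by Agrawal et al. (2021).

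**Adversarial and BoBW MDPs.** For bounded losses, the minimax regret is $\widetilde\Theta(\sqrt{HSAT})$ with known transitions (Zimin and Neu, 2013). It is $\widetilde\Theta(H\sqrt{SAT})$ with unknown transitions (Li and Tsuchiya, 2026; Zhang, 2026). We use the confidence polytopes of Rosenberg and Mansour (2019), the occupancy bounds of Jin et al. (2020), and the loss shifting of Jin et al. (2021). Our stages built around a candidate policy are in the spirit of Dann et al. (2023).

**Value Functions as Regularizers.** Srebro et al. (2011) derive regularizers from the value of a game. The duality between Bayesian information and mirror descent is developed by Zimmert and Lattimore (2019) and Lattimore and György (2021). Our certificates are a form of this duality that loses no constant. We also use the splitting argument of Aumann and Maschler (1995).

## 3 Preliminaries

**Notations.** Put $\gamma=1/\alpha$. The degree and coefficients of $\mathrm{poly}(\cdot)$ may depend on $\alpha$, and $C_\alpha$ denotes a constant depending only on $\alpha$. We write $\mathbb E_t$ for expectation given the history $\mathcal F_{t-1}$. Algorithms and proofs take $\sigma=1$, by scaling.

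### 3.1 Episodic MDPs with Heavy-Tailed Losses

We use the model of Chen et al. (2026). The $S$ states form $H$ layers of sizes $S_1=1,S_2,\dots,S_H$, and the kernel $P$ moves from each layer to the next. There are $A\ge2$ actions and $T\ge2$ episodes. The letter $e$ denotes a state-action pair.

In episode $t$, the adversary uses $\mathcal F_{t-1}$ to choose a law $\nu_t(e)$ for each pair. This law has mean $m_t(e)$ and $\alpha$-th absolute moment at most $\sigma^\alpha$. The learner simultaneously draws a Markov policy and executes it. At each visited pair it observes an independent draw $\ell_t(e)\sim\nu_t(e)$. The learner knows $\alpha$, $\sigma$ and $T$.

Let $\Pi$ be the set of deterministic policies, $\rho^{P,\pi}$ the occupancy measure of $\pi$, and $\mathcal Q(P)$ the occupancy polytope. Let $\mathbb 1_t(e)$ indicate a visit to $e$, and put $\rho_t=\mathbb E_t\mathbb 1_t$. Define
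$$\mathrm{Reg}_T(\pi)=\mathbb E\sum_{t=1}^T\langle\rho_t-\rho^{P,\pi},m_t\rangle,\qquad R_T(P)=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \max_{\pi\in\Pi}\mathrm{Reg}_T(\pi).$$
The learner in $R_T(P)$ may depend on $P$.

### 3.2 Adversarial and Self-Bounding Regimes

The adversarial regime imposes nothing further. The $(\mathring\pi,\Delta,C_{\rm sb})$-self-bounding regime requires
$$\mathrm{Reg}_T(\mathring\pi)\ge\mathbb E\sum_t\langle\rho_t,\Delta\rangle-C_{\rm sb},$$
where $\Delta$ vanishes on the actions of $\mathring\pi\in\Pi$ and is at least $\Delta_{\min}>0$ elsewhere. Stochastic instances with unique optimal actions satisfy this with $C_{\rm sb}=0$.

## 4 HTMDPs with Known Transition: The Exact Value

### 4.1 Results with Known Transition

Let $\mathcal X$ be the set of distributions on $\Pi$ with full support. A *visit matrix* $w$ assigns a vector $w_e\in[0,1]^\Pi$ to each pair. The kernel $P$ has visit matrix $w^P_e(\pi)=\rho^{P,\pi}(e)$.

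**Definition 4.1 (Certificate).** Let $F:\mathcal X\to[0,\infty)$ be bounded and concave. For $\mu\in\mathcal X$ and a supergradient $g$ at $\mu$, put $D(\mu')=F(\mu)+\langle g,\mu'-\mu\rangle-F(\mu')$. We call $F$ a *certificate* for $w$ if, for every such $(\mu,g)$, there are vectors $p_e\in[0,\infty)^\Pi$ with
$$\sum_e\langle\mu,p_e\rangle\le\gamma F(\mu),\tag{C1}$$
$$y\langle\mu-\mu',w_e\rangle-|y|^\alpha\langle\mu',p_e\rangle\le\langle\mu,w_e\rangle D(\mu')\quad\text{for all }e,\ y\in\mathbb R,\ \mu'\in\mathcal X.\tag{C2}$$
Let $v_\alpha(w)$ be the infimum of $\sup F$ over all certificates, and let $v_\alpha(P)=v_\alpha(w^P)$.

**Theorem 4.2 (Exact Value).** For every $\alpha\in(1,2)$ and every finite kernel $P$,
$$\lim_{T\to\infty}\frac{R_T(P)}{\sigma T^{1/\alpha}}=v_\alpha(P).$$

To evaluate the limit, let $d(x,x')=(1-\gamma)x+\gamma x'-x^{1-\gamma}x'^{\gamma}$. Call $(\lambda_0,\lambda_1)\ge0$ *admissible* if
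$$y(x-x')\le z\,d(x,x')+z^{1-\alpha}|y|^\alpha(\lambda_0x+\lambda_1x')\quad\text{for all }y\in\mathbb R,\ x,x'\ge0,\ z>0.\tag{1}$$
By rescaling $y$, it suffices to check $z=1$. Define
$$\kappa=\min_{\text{admissible}}(\lambda_0+\lambda_1),\qquad c_\alpha=(\alpha\kappa)^{1/\alpha},\qquad Z_\alpha(P)=\max_{q\in\mathcal Q(P)}\sum_eq(e)^{1/\alpha}.$$
Lemma C.1 gives $1\le c_\alpha\le(2\alpha)^{1/\alpha}$.

**Theorem 4.3 (Many Actions).** Let $\alpha\in(1,2]$.

1. For all $P$ and $T$, we have $R_T(P)\le\sigma Z_\alpha(P)(c_\alpha T^{1/\alpha}+C_\alpha)$.
2. For each $\varepsilon>0$ there is $C=C(\alpha,\varepsilon)$ such that
$$R_T(P)\ge(1-\varepsilon)\,c_\alpha\,\sigma Z_\alpha(P)\,T^{1/\alpha}$$
whenever $Z_\alpha(P)T^{1/\alpha}\ge CSA$ and either (a) $A\ge CHS\log(2S)$, or (b) $A\ge C$ and $P$ does not depend on the action.

In this range, the regularizer of Chen et al. (2026) therefore gives the value of the game.

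### 4.2 Challenges and Core Technical Insights

**Inflating Instead of Skipping.** Run Follow-the-Regularized-Leader (FTRL) with a certificate as regularizer, and add $|y|^\alpha p_e$ to an observed loss $y$. By (C2), the potential falls by at least $y$, whatever its size or sign. A bonus offsets the inflation in expectation. By (C1), letting the regularizer decay like $(T-t)^{1/\alpha}$ pays for this bonus.

**Pricing Information.** For the converse, the adversary draws the comparator from a prior and reveals it through rare losses of size $T^{1/\alpha}$. It also adds a small loss at each pair, equal to the value of the information that a visit provides. The learner's choices then cancel to first order. This forces the Bayesian value of the game to be a certificate.

## 5 HTMDPs with Unknown Transitions

### 5.1 Algorithm for the Unknown Transition Case

A small perturbation of a certificate is a certificate for all nearby visit matrices (Lemma B.1). We can therefore fix the regularizer after a short exploration phase and keep refining the importance weights without restarting.

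Put $\tau=T^{\gamma/2}$, $K=T^{1/4+\gamma/2}$ and $\chi=H/\sqrt T$. Let $\beta_T=1$ and $\beta_{t-1}=\beta_t+\gamma\beta_t^{1-\alpha}/(1-\chi)$. At any time, let $N(\pi)$ count the plays of $\pi$, and let $\hat w_e(\pi)$ be the fraction of them that visited $e$. Put $r(\pi)=\sqrt{\log(2SA|\Pi|T)/N(\pi)}$.

**Algorithm 1 (`HT-FTRL-Cert`).**

1. Play each $\pi\in\Pi$ for $\lceil\sqrt T\rceil$ episodes. Set $\theta^2=2\max_\pi r(\pi)$ and $L=0$.
2. Take a certificate for the current $\hat w$ with supremum at most $v_\alpha(\hat w)+1/T$. Let $F$ be its perturbation from Lemma B.1.
3. In each remaining episode $t$:
   - Let $\mu_t$ maximize $\beta_tF(\mu)+K\sum_\pi\log\mu(\pi)-\langle\mu,L\rangle$ over $\mathcal X$.
   - Take $p_e$ from Definition 4.1, for the current $\hat w$ and the supergradient in the optimality condition of $\mu_t$. If none exist, take $p_e=0$.
   - Set $\epsilon_t=\langle\mu_t,r\rangle$, $u_e=\langle\mu_t,\hat w_e\rangle+\epsilon_t$, and
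   $$b(\pi)=\frac1{1-\chi}\Big(\beta_t^{1-\alpha}\sum_ep_e(\pi)+\frac{3SA\epsilon_t}{\mu_t(\pi)}\Big).$$
   - Play a policy drawn from $\mu_t$. Call an observed loss *large* if its absolute value exceeds $\tau$. Let $I_e$ indicate that $e$ was visited and no other observed loss was large.
   - Add to $L$ the vector
   $$\hat\ell_t=\sum_e\frac{I_e}{u_e}\Big(\ell_t(e)\hat w_e+\mathbb 1[|\ell_t(e)|>\tau]\,\beta_t^{1-\alpha}|\ell_t(e)|^\alpha p_e\Big)-\mathbb 1[\text{no large loss}]\,b.$$

**Proposition 5.1.** Let $\alpha\in(1,2)$. There are $c=c(\alpha)>0$ and $C=C(\alpha,H,S,A)$ such that, for all kernels, adversaries and comparators, Algorithm 1 has regret at most $\sigma v_\alpha(P)T^{1/\alpha}+C\sigma T^{1/\alpha-c}$.

### 5.2 Main Result

**Theorem 5.2 (Exact BoBW Guarantee).** Let $\alpha\in(1,2)$ and $\eta\in(0,1]$. There is an algorithm that knows neither $P$ nor the regime and satisfies both of the following.

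**1. Adversarial Regime.** Uniformly over kernels, adversaries and $\pi\in\Pi$,
$$\mathrm{Reg}_T(\pi)\le\big(v_\alpha(P)+\eta+o(1)\big)\,\sigma T^{1/\alpha}.$$

**2. Self-Bounding Regime.** With $U=\sigma\log^2T$ and $W=\sigma^{\frac\alpha{\alpha-1}}\Delta_{\min}^{-\frac1{\alpha-1}}\log^2T$,
$$\mathrm{Reg}_T(\mathring\pi)\le\mathrm{poly}(H,S,A,1/\eta)\big(U+W+C_{\rm sb}^{1/\alpha}W^{1-1/\alpha}\big).$$

With $\eta=1/\log(2T)$, the adversarial regret is at most $R_T(P)+o(T^{1/\alpha})$ for every $P$. The same algorithm has regret $O(\log^2T)$ on every fixed stochastic instance with positive gaps.

**Theorem 5.3 (Efficient Version).** Let $\alpha\in(1,2]$. A polynomial-time algorithm that does not know $P$ has regret at most
$$c_\alpha\sigma Z_\alpha(P)T^{1/\alpha}+\mathrm{poly}(H,S,A)\,\sigma\big(T^{3/(4\alpha)}+\sqrt T\big)\sqrt{\log T}.$$
For $\alpha<2$, Theorem 5.2 holds for a polynomial-time algorithm with $c_\alpha Z_\alpha(P)$ in place of $v_\alpha(P)$.

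By concavity, uniform transitions maximize $Z_\alpha(P)$, and they satisfy condition (b) of Theorem 4.3. Theorems 4.3 and 5.3 thus give the following.

**Corollary 5.4.** Let $\alpha\in(1,2)$ and $A\ge C(\alpha,\varepsilon)$. For any layer sizes and all large $T$, the minimax regret over all kernels, known or unknown, is
$$(1\pm\varepsilon)\,c_\alpha\,\sigma\,T^{1/\alpha}\sum_{h=1}^H(S_hA)^{1-1/\alpha}.$$

The sum is at most $H^{1/\alpha}(SA)^{1-1/\alpha}$, which is a factor $H$ below the bound of Zhao et al. (2027). We have not optimized our self-bounding bound, and theirs has a finer dependence on the problem parameters.

**Remark 5.5 (Tightness of the Range of $\alpha$).** At $\alpha=2$, Theorem 4.3 gives $R_T(P)=O(\sigma\sqrt{HSAT})$ for every $P$. With unknown transitions, some kernel forces regret $\Omega(\sigma H\sqrt{SAT})$ even for bounded losses, for suitable $H,S,A$ (Domingues et al., 2021). So at $\alpha=2$, not knowing the kernel can cost a factor of order $\sqrt H$.

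## 6 Conclusion

For $\alpha<2$, the leading term of the minimax regret of an HTMDP is unchanged by hiding the kernel or by demanding polylogarithmic stochastic regret. Three problems remain open: computing $v_\alpha(P)$ efficiently when there are few actions, finding the value against oblivious adversaries, and finding it when $T$ is unknown.

## Appendix A: Proofs for the Known Transition Case

The upper bounds in Theorems 4.2 and 4.3 are proved in Appendices B.2 and B.3. Here we prove the lower bounds.

### A.1 Proof of Theorem 4.2

For $\mu\in\mathcal X$, define
$$W_T(\mu)=\sup_{(\mathrm{adv}^\pi)_{\pi\in\Pi}}\ \inf_{\text{learner}}\ \sum_\pi\mu(\pi)\,\mathrm{Reg}_T(\pi;\mathrm{adv}^\pi),\qquad F(\mu)=\liminf_{T\to\infty}\frac{W_T(\mu)}{T^\gamma}.$$
Zero losses give $W_T\ge0$, and clearly $W_T\le R_T(P)$. Hence $0\le F\le\liminf R_T(P)/T^\gamma<\infty$. It suffices to show that $F$ is a certificate.

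We use the following composition rule. Suppose the adversaries play $n$ episodes with finitely supported losses, and let $\mu'$ be the posterior of $\pi$. It is a function of the observed history and does not depend on the learner's strategy. The adversaries can therefore continue with a nearly optimal family for $\mu'$. So
$$W_T(\mu)\ge\inf_{\text{learner}}\mathbb E\big[\text{regret in the first }n\text{ episodes}+W_{T-n}(\mu')\big].\tag{2}$$

**Concavity.** Let $\mu=\sum_{i\le k}\theta_i\mu_i$ be a convex combination in $\mathcal X$. In one episode, let each first-layer loss equal $i/k$ with probability $\theta_i\mu_i(\pi)/\mu(\pi)$, and let all other losses be zero. This episode has zero regret, and the posterior is $\mu_i$ with probability $\theta_i$. Thus $W_{T+1}(\mu)\ge\sum_i\theta_iW_T(\mu_i)$.

It follows that $F$ is concave, and hence locally Lipschitz. Splitting each point onto nearby points of a fine finite grid also gives
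$$W_T/T^\gamma\ge F-o(1)\quad\text{uniformly on compact subsets of }\mathcal X.\tag{3}$$

**Experiments.** Fix $\mu$ where $F$ is differentiable. Let $D$ be defined by the gradient, and put $q_e=\langle\mu,w^P_e\rangle$. An *experiment* at $e$ is a finite list of triples $(a_j,y_j,\mu_j)\in(0,\infty)\times\mathbb R\times\mathcal X$ such that
$$\sum_ja_j|y_j|^\alpha\frac{\mu_j(\pi)}{\mu(\pi)}<1\quad\text{for every }\pi.$$
Define
$$J_e=\sum_ja_jD(\mu_j),\qquad \mathrm{val}_e=\sum_ja_jy_j\langle\mu-\mu_j,w^P_e\rangle-q_eJ_e.$$
We claim that any choice of one experiment per pair satisfies
$$\sum_e\mathrm{val}_e\le\gamma F(\mu).\tag{4}$$
By continuity, we may assume that the $y_j$ in each list are distinct and nonzero.

Fix a small $\delta>0$. For $n=\lfloor\delta T\rfloor$ episodes, $\mathrm{adv}^\pi$ uses the following law at $e$. With probability $a_j\mu_j(\pi)/(T\mu(\pi))$, the loss is the *spike* $T^\gamma y_j$. Otherwise it is $T^{\gamma-1}(J_e-\sum_ja_jy_j)$. The moment condition holds for large $T$. All error terms below are uniform over learners.

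*Comparator.* Averaging over $\pi\sim\mu$, its expected loss is $-\delta T^\gamma\sum_e\mathrm{val}_e+o(T^\gamma)$.

*Learner.* Let $Tn_e$ be the expected number of visits to $e$ when the learner is fed no spikes, so that $n_e\le\delta$. Under each $\pi$, a spike is observed with probability $O(\delta)$. Coupling the two runs until the first spike shows that the expected number of visits is $T(n_e+O(\delta^2))$. The prior mean loss at $e$ is $T^{\gamma-1}(J_e+O(1/T))$. The learner's expected loss is therefore
$$T^\gamma\Big(\sum_en_eJ_e+O(\delta^2)\Big)+o(T^\gamma).$$

*Posterior.* There are three cases.

- With no spike, $\mu'=\mu+O(\delta)$. Differentiability gives $D(\mu')=o(\delta)$.
- A single spike, of type $(e,j)$, has probability at most $n_ea_j+O(\delta^2)$. It gives $\mu'=\mu_j+O(\delta)$.
- Two or more spikes have probability $O(\delta^2)$, and $D$ is bounded.

Since $\mathbb E\mu'=\mu$, we obtain
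$$\mathbb EF(\mu')=F(\mu)-\mathbb ED(\mu')\ge F(\mu)-\sum_en_eJ_e-o(\delta).$$

Insert these estimates in (2). Use (3) when there is at most one spike, and $W_{T-n}\ge0$ otherwise. The learner's loss cancels the term $\sum_en_eJ_e$. Letting $T\to\infty$ leaves
$$F(\mu)\ge\delta\sum_e\mathrm{val}_e+(1-\delta)^\gamma F(\mu)-o(\delta).$$
Letting $\delta\to0$ proves (4).

**Multipliers.** Apply Lemma C.2 to the experiments at $e$, with one constraint for each $\pi$. It gives $\lambda_e\in[0,\infty)^\Pi$ with $\sum_\pi\lambda_e(\pi)=\sup\mathrm{val}_e$, such that $p_e(\pi)=\lambda_e(\pi)/\mu(\pi)$ satisfies (C2). Then (4) gives (C1).

At a general point, every supergradient is a convex combination of limits of gradients (Rockafellar, 1970, Theorem 25.6). Condition (C1) keeps the vectors $p_e$ locally bounded, so both conditions pass to limits. For fixed $\mu$ they are linear inequalities in $(g,p)$, so they also pass to convex combinations. Thus $F$ is a certificate. ∎

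### A.2 Proof of Theorem 4.3, Part 2

Let $q$ attain $Z=Z_\alpha(P)$, with policy $\pi$ and state marginals $q(s)$. We will mark pairs independently at random. The next lemma shows that, despite the flow constraints, a comparator can concentrate on the marked pairs.

**Lemma A.1 (Rounding).** For $\eta,\eta',\theta\in(0,1)$ there is $C$ such that, under (a) or (b), the following holds. There is a set $E$ of pairs with $\sum_{e\in E}q(e)^\gamma\ge(1-\eta)Z$. Given independent Bernoulli$(\theta)$ marks $(\xi_e)_{e\in E}$, there is $q^\xi\in\mathcal Q(P)$ such that, for each $e\in E$:

- if $\xi_e=0$, then $q^\xi(e)\le q(e)$;
- outside an event of probability $\eta'$, we have $q^\xi(e)=0$ when $\xi_e=0$, and $q^\xi(e)\ge(1-\eta)q(e)/\theta$ when $\xi_e=1$.

*Proof.* Under (b), the state marginals are fixed and we may take $\pi$ uniform. Let $E$ contain all pairs. At each state, play uniformly among the marked actions, or follow $\pi$ if there are none. Chebyshev's inequality for the number of marked actions gives the claim.

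Under (a), let $\varrho=c/(H^2\log(2S))$ for a small $c=c(\eta,\eta',\theta)$. For $q(s)>0$, let $r(e\mid s)$ be the probability that a $\pi$-trajectory through $s$ visited $e$ earlier. Let $E$ consist of the pairs $e=(s,a)$ with $\pi(a|s)\le\varrho$ and $r(e\mid s')\le H\varrho$ for all $s'$.

At most $2S/\varrho$ pairs are excluded. By Hölder's inequality, they contribute at most $H^\gamma(2S/\varrho)^{1-\gamma}$ to $Z$. The uniform policy shows that $Z\ge HA^{1-\gamma}$, so this contribution is at most $\eta Z$ for large $C$.

Put $\omega(e)=\xi_e/\theta$ on $E$ and $\omega(e)=1$ elsewhere. Let $V(s)=\sum_a\pi(a|s)\omega(s,a)$. By Hoeffding's inequality, $|V(s)-1|\le\eta/(2H)$ for all $s$, except with probability
$$2S\exp\big(-\eta^2\theta^2/(2H^2\varrho)\big)\le\eta'/2.$$
On the exceptional event, set $q^\xi=q$. Otherwise use the policy $\pi\omega/V$. Then
$$q^\xi(s,a)\ge(1-\eta/2)f(s)\,q(s,a)\,\omega(s,a),$$
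where $f(s)$ is the average, over $\pi$-trajectories conditioned to visit $s$, of the product of $\omega$ along the pairs before $s$.

We have $\mathbb Ef(s)=1$. A conditioned trajectory read backwards is a Markov chain. Hence two independent copies share a pair of $E$ in each of $j$ given layers with probability at most $(H\varrho)^j$. Expanding over subsets of layers gives $\mathbb Ef(s)^2\le(1+H\varrho/\theta)^H$. For small $c$, Chebyshev's inequality gives $f(s)\ge1-\eta/2$ except with probability $\eta'/2$. ∎

Fix a small $\eta>0$. All constants below depend only on $\alpha$ and $\eta$.

**Two loss laws.** By Lemma C.2 and continuity, there are distinct nonzero $y_j$ and positive $x_j,x'_j$ with
$$\sum_j|y_j|^\alpha x_j<1,\qquad\sum_j|y_j|^\alpha x'_j<1,\qquad g:=\sum_jy_j(x_j-x'_j)-J\ge(1-\eta)\kappa,$$
where $J=\sum_jd(x_j,x'_j)>0$. Let $\nu_0^z$ and $\nu_1^z$ put masses $z^{-\alpha}x_j$ and $z^{-\alpha}x'_j$ at $zy_j$. Both put their remaining mass at $z^{1-\alpha}(J-\sum_jy_jx_j)$.

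As $z\to\infty$, their means $m_0(z),m_1(z)$ and their likelihood ratio satisfy
$$m_0(z)\sim Jz^{1-\alpha},\qquad m_1(z)\sim-gz^{1-\alpha},\qquad 1-\mathbb E_{\nu_0^z}(d\nu^z_1/d\nu^z_0)^\gamma\sim Jz^{-\alpha}.$$
Choose $z_0$ so that, for $z\ge z_0$, both laws obey the moment condition and these approximations have relative error at most $\eta/2$.

**The adversary.** Choose $M$ with $M^{-\gamma}+M^{\gamma-1}+(2/M)^\gamma\le\eta$, and put $\beta_t=(\alpha g(T-t))^\gamma$. Only pairs $e\in E$ with $q(e)T\ge n_0$ receive nonzero losses, where $n_0\ge M$ is a large constant.

Fix such a pair and write $q=q(e)$. Let $\Lambda_t$ be the likelihood ratio of $\xi_e=1$ to $\xi_e=0$, computed from the losses observed at $e$ up to episode $t$. Call episode $t$ *live* if $\Lambda_{t-1}\in[1/M,M]$ and $t\le(1-1/M)T$. In a live episode, the loss at $e$ has law
$$\nu_{\xi_e}^{z_t},\qquad z_t=\beta_t(q\Lambda_{t-1})^\gamma.$$
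In other episodes it is zero. The live episodes form an initial segment, and sums below run over it.

In live episodes $z_t\ge(\alpha gqT/M^2)^\gamma\ge z_0$. Consequently, on every history,
$$q\sum_t|m_i(z_t)|\le C_1(qT)^\gamma\qquad(i=0,1).\tag{5}$$

**One pair.** Let $\mathbb E^0$ and $\mathbb E^1$ condition on $\xi_e=0$ and $\xi_e=1$. The marks are independent, so $\Lambda_t$ is the likelihood ratio of the entire history. Define
$$X=\mathbb E^0\sum_t\mathbb 1_t(e)m_0(z_t),\qquad Y=q\,\mathbb E^1\sum_t|m_1(z_t)|=q\,\mathbb E^0\sum_t\Lambda_{t-1}|m_1(z_t)|.$$

Consider $\Psi_t=\beta_t(q\Lambda_t)^\gamma$ in a live episode. Since $\beta_{t-1}-\beta_t\le g\beta_t^{1-\alpha}$, the change of $\beta$ lowers $\Psi$ by at most $q\Lambda_{t-1}gz_t^{1-\alpha}$. A visit to $e$ lowers it by a further $z_t(1-\mathbb E_{\nu_0}(d\nu_1/d\nu_0)^\gamma)$ in $\mathbb E^0$-expectation. If $\varsigma$ is the last live episode, then
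$$X+Y\ge(1-\eta)(\Psi_0-\mathbb E^0\Psi_\varsigma).$$

At time $\varsigma$, either $\Lambda_\varsigma<1/M$, or $\Lambda_\varsigma>M$, or $T-\varsigma\le2T/M$. Since $\mathbb E^0\Lambda_\varsigma=1$, the choice of $M$ gives $\mathbb E^0\Psi_\varsigma\le\eta\Psi_0$. Therefore
$$X+Y\ge(1-\eta)^3c_\alpha(qT)^\gamma.$$

Let $C_2=\sup_{z\ge z_0}|m_1(z)|/m_0(z)$. The learner's expected loss at $e$ is at least $(1-\theta-\theta MC_2)X$. Choose $\theta$ so that this is at least $(1-\eta)X$. By Lemma A.1 and (5), the expected loss of $q^\xi$ at $e$ is at most
$$-(1-\eta)Y+(2\eta'C_1/\theta)(qT)^\gamma.$$
Take $\eta'\le\eta\theta/(2C_1)$. The pair then contributes at least $((1-\eta)^4c_\alpha-\eta)(qT)^\gamma$ to the regret.

**Summation.** For large $C$, the pairs used carry at least $(1-\eta)Z-SA(n_0/T)^\gamma\ge(1-2\eta)Z$. Some value of $\xi$ achieves at least the average regret. Since $q^\xi$ is a mixture of occupancies of deterministic policies, one of these policies does too. Taking $\eta$ small completes the proof. ∎

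## Appendix B: Proofs for the Unknown Transition Case

Each confidence event below has probability at least $1-1/T$, and its failure is determined before an episode begins. We stop the analysis at the first failure. The remaining episodes add at most $2H$ to the expected regret.

### B.1 Stability of Certificates

**Lemma B.1.** Let $\theta\in(0,1]$, $\zeta=(2\alpha SA|\Pi|)^\gamma\theta^{\gamma^2}$ and $G(\mu)=\sum_\pi\mu_\pi^\gamma$. If $F$ is a certificate for $w$, then $(1+\theta)F+\zeta G$ is a certificate for every $w'$ with $\|w'-w\|_\infty\le\theta^2$.

*Proof.* Fix $\mu$ and $e$, and put $q'=\langle\mu,w'_e\rangle$. If $q'=0$, then (C2) is trivial. Otherwise let $a=w'_e-w_e$ if $q'\ge\theta$, and $a=w'_e$ if $q'<\theta$. In both cases $|a_\pi|\le1$ and $\mu_\pi|a_\pi|\le\min(q',\theta)$.

Apply (1) with $(\lambda_0,\lambda_1)=(1,1)$ and $z=q'\zeta\mu_\pi^{\gamma-1}$:
$$ya_\pi(\mu_\pi-\mu'_\pi)\le q'\zeta\mu_\pi^{\gamma-1}d(\mu_\pi,\mu'_\pi)+|y|^\alpha k_\pi(1+\mu'_\pi/\mu_\pi),$$
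where
$$k_\pi=\zeta^{1-\alpha}|a_\pi|\mu_\pi^\gamma(\mu_\pi|a_\pi|/q')^{\alpha-1}\le\zeta^{1-\alpha}\theta^\gamma.$$
The divergence of $G$ is $D_G(\mu')=\sum_\pi\mu_\pi^{\gamma-1}d(\mu_\pi,\mu'_\pi)$. Put $\tilde p(\pi)=k_\pi/\mu_\pi+\sum_{\pi'}k_{\pi'}$. Summing over $\pi$ gives
$$y\langle\mu-\mu',a\rangle-|y|^\alpha\langle\mu',\tilde p\rangle\le q'\zeta D_G(\mu'),\qquad\langle\mu,\tilde p\rangle\le2|\Pi|\zeta^{1-\alpha}\theta^\gamma=\frac{\gamma\zeta}{SA}.$$

If $q'<\theta$, this proves (C2) with the vector $\tilde p$. If $q'\ge\theta$, add (C2) for $F$ and use $\langle\mu,w_e\rangle\le(1+\theta)q'$. This proves (C2) with the vector $p_e+\tilde p$. Finally, (C1) holds because $G\ge1$. ∎

The zero function is a certificate for $w=0$. Taking $\theta=1$ shows that $v_\alpha(w)$ is bounded uniformly in $w$.

### B.2 Proof of Proposition 5.1

Here $O(\cdot)$ hides dependence on $\alpha,H,S,A$. We may assume that $T$ is large, since any learner has regret at most $2HT$.

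By Hoeffding's inequality and a union bound, $|\hat w_e(\pi)-w^P_e(\pi)|\le r(\pi)$ at all times, with probability at least $1-1/T$. Then $w^P$ and every later $\hat w$ lie within $\theta^2$ of the matrix used in step 2. Two applications of Lemma B.1 show that $F$ is a certificate for every later $\hat w$, and that
$$\sup F\le v_\alpha(P)+O(\theta^{\gamma^2}).$$

Fix an episode $t$ and put $q_e=\langle\mu_t,\hat w_e\rangle$. Given the trajectory, some loss is large with probability at most $H\tau^{-\alpha}=\chi$. The indicator $I_e$ is conditionally independent of $\ell_t(e)$, and
$$(1-\chi)\rho_t(e)\le\mathbb E_tI_e\le\rho_t(e),\qquad u_e-2\epsilon_t\le\rho_t(e)\le u_e.\tag{6}$$

**Bounding the estimator.** We have $\hat w_e(\pi)/u_e\le1/\mu_t(\pi)$ and $r(\pi)\le\epsilon_t/\mu_t(\pi)$. So (6) gives
$$\Big|\frac{\mathbb E_tI_e}{u_e}\hat w_e(\pi)-w_e^P(\pi)\Big|\le\chi+\frac{3\epsilon_t}{\mu_t(\pi)}.$$
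The inflation term has mean at most $\beta_t^{1-\alpha}\sum_ep_e$. The bonus is subtracted with probability at least $1-\chi$. Since $|m_t|\le1$,
$$\mathbb E_t\hat\ell_t(\pi)\le\langle\rho^{P,\pi},m_t\rangle+SA\chi\quad\text{for every }\pi.\tag{7}$$

**Bounding the potential.** Let $\Phi_t(L)$ be the maximum in step 3, and let $L_t$ be the value of $L$ after episode $t$. There are three cases.

*One large loss, at $e$.* By optimality of $\mu_t$, the objective at any $\mu'$ is at most $\Phi_t(L_{t-1})-\beta_tD(\mu')$. Take $y=\ell_t(e)/\beta_t$ in (C2), multiply by $\beta_t/u_e$, and use $q_e\le u_e$. This gives
$$-\langle\mu',\hat\ell_t\rangle-\beta_tD(\mu')\le-\ell_t(e)q_e/u_e.$$
Hence $\Phi_t(L_t)\le\Phi_t(L_{t-1})-\ell_t(e)q_e/u_e$.

*No large loss.* By (C1), $\langle\mu_t,b\rangle=O(1)$. So $|\mu_t(\pi)\hat\ell_t(\pi)|\le\sum_e\mathbb 1_t(e)|\ell_t(e)|+O(1)\le K/2$, and Lemma C.4 applies. Its quadratic term contributes $O(\tau^{2-\alpha}/K)$ in expectation.

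*Several large losses.* Then $\hat\ell_t=0$.

Combining the cases,
$$\mathbb E_t\Phi_t(L_t)\le\Phi_t(L_{t-1})-\sum_e\frac{q_e}{u_e}(\mathbb E_tI_e)\,m_t(e)+\langle\mu_t,b\rangle+O(\tau^{2-\alpha}/K).$$
By (6), the sum equals $\langle\rho_t,m_t\rangle+O(\chi+\epsilon_t)$. By (C1), $\langle\mu_t,b\rangle\le(\beta_{t-1}-\beta_t)F(\mu_t)+O(\epsilon_t)$. Evaluating the objective of $\Phi_{t-1}$ at $\mu_t$ then gives
$$\mathbb E_t\Phi_t(L_t)\le\Phi_{t-1}(L_{t-1})-\langle\rho_t,m_t\rangle+O(\chi+\epsilon_t+\tau^{2-\alpha}/K).\tag{8}$$

**Summation.** Let $\mathring\mu$ put mass $1-1/T$ on the comparator and spread the rest uniformly. The process
$$\Phi_t(L_t)+\langle\mathring\mu,L_t\rangle-K\sum_\pi\log\mathring\mu(\pi)$$
is nonnegative and starts below $\beta_0\sup F+O(K\log T)$. Its drift is bounded by (7) and (8). Summing $N(\pi)^{-1/2}$ over the plays gives $\mathbb E\sum_t\epsilon_t=O(\sqrt{T\log T})$. Including step 1, the regret is at most
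$$\beta_0\sup F+O\big(K\log T+\sqrt{T\log T}+T\tau^{2-\alpha}/K\big).$$

Now $T\tau^{2-\alpha}/K=K=T^{1/4+\gamma/2}$, and this exponent is below $\gamma$ because $\alpha<2$. Lemma C.3 gives $\beta_0\le(T/(1-\chi))^\gamma+C_\alpha$. Since $\theta=\widetilde O(T^{-1/8})$, the proposition follows. ∎

### B.3 The Efficient Algorithm

Let $\mathcal P_t$ contain the kernels whose rows have, at all times so far, been within $\ell_1$-distance $\sqrt{2(S+\log(SAT^2))/\max(1,n(e))}$ of the empirical rows. Here $n(e)$ is the visit count. With probability at least $1-1/T$, every $\mathcal P_t$ contains $P$. If $P$ is known, take $\mathcal P_t=\{P\}$.

The sets $\Omega_t=\bigcup_{P'\in\mathcal P_t}\mathcal Q(P')$ are decreasing polytopes over which one can optimize efficiently (Rosenberg and Mansour, 2019). Let $u_t(e)$ and $l_t(e)$ be the largest and smallest probabilities of visiting $e$ under the current policy, over $\mathcal P_t$. Both are computed by dynamic programming. The simulation lemma and summation of $n(e)^{-1/2}$ give, for any policies and $n\le T$,
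$$\mathbb E\sum_{t\le n}\|u_t-l_t\|_1\le\mathrm{poly}(H,S,A)\sqrt{n\log T}.\tag{9}$$

Let $\Psi(q)=\sum_eq(e)^\gamma$ and $M=2/(1-\gamma)$, and let $(\lambda_0,\lambda_1)$ attain $\kappa$. Set $\beta_T=1$ and $\beta_{t-1}=\beta_t+\kappa\beta_t^{1-\alpha}$.

**Algorithm 2 (`HT-FTRL-Inflate`).** In episode $t$, play the policy of
$$x_t=\arg\max_{q\in\Omega_t}\ (\beta_t+M+\alpha\lambda_1\beta_t^{1-\alpha})\Psi(q)-\langle q,L_{t-1}\rangle.$$
Working coordinatewise, set $z=\beta_tx_t^\gamma$, $b=\lambda_1z^{1-\alpha}$, $a=(u_t-l_t)/u_t$, and
$$L_t=L_{t-1}+\hat\ell_t,\qquad\hat\ell_t=\mathbb 1_t\,\frac{\ell_t+b|\ell_t|^\alpha}{u_t}-b-a.$$
Coordinates that vanish on all of $\Omega_t$ are ignored. On the others $x_t>0$.

**Analysis.** Write $x=x_t$. Both $x$ and $\rho_t$ lie between $l_t$ and $u_t$, so $\mathbb E_t\hat\ell_t\le m_t$. Define
$$\Phi_t(L)=\max_{q\in\Omega_t}\{(\beta_t+M)\Psi(q)-\langle q,L\rangle\},\qquad\Omega_0=\Omega_1.$$

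The bonus $b$ is the gradient of $\alpha\lambda_1\beta_t^{1-\alpha}\Psi$ at $x$. So $x$ also attains $\Phi_t(L_{t-1}-b)$. At any $q\in\Omega_t$, that objective is smaller by at least
$$(\beta_t+M)\sum_ex(e)^{\gamma-1}d(x(e),q(e)).$$
We spend this slack in two ways. First, Lemma C.1 gives
$$aq\le2ax+2(\sqrt q-\sqrt x)^2\le2(u_t-l_t)+M\,d(x,q).$$
Second, at a visited pair, (1) divided by $u_t\ge x$ gives
$$-q\,\frac{\ell_t+b|\ell_t|^\alpha}{u_t}\le\beta_tx^{\gamma-1}d(x,q)+\frac x{u_t}\big(\lambda_0z^{1-\alpha}|\ell_t|^\alpha-\ell_t\big).$$

Note that $xz^{1-\alpha}=\beta_t^{1-\alpha}x^\gamma$ and $|\rho_t-x\rho_t/u_t|\le u_t-l_t$. Taking expectations,
$$\begin{aligned}\mathbb E_t\Phi_t(L_t)&\le(\beta_t+M+\kappa\beta_t^{1-\alpha})\Psi(x)-\langle x,L_{t-1}\rangle-\langle\rho_t,m_t\rangle+3\|u_t-l_t\|_1\\&\le\Phi_{t-1}(L_{t-1})-\langle\rho_t,m_t\rangle+3\|u_t-l_t\|_1.\end{aligned}$$
Since $\Phi_t(L_t)+\langle\rho^{P,\pi},L_t\rangle\ge0$, the regret is at most
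$$(\beta_0+M)\max_{\Omega_1}\Psi+3\,\mathbb E\sum_t\|u_t-l_t\|_1.\tag{10}$$
Lemma C.3 gives $\beta_0\le c_\alpha T^\gamma+C_\alpha$. For known $P$, this proves part 1 of Theorem 4.3.

For unknown $P$, first play the maximizer of $\Psi$ over $\Omega_t$ for $n=\lceil\sqrt T\rceil$ episodes. In these episodes,
$$\max_{\Omega_t}\Psi-Z_\alpha(P)\le\sum_e(u_t(e)-l_t(e))^\gamma.$$
The left side is nonincreasing. By (9) and Jensen's inequality, its final expectation is at most $\mathrm{poly}(H,S,A)(\log T/n)^{\gamma/2}$. Now run Algorithm 2, keeping the confidence sets. Then (9) and (10) give the regret bound of Theorem 5.3. ∎

### B.4 A Learner at Fixed Resolution

Fix $\mathring\pi\in\Pi$ and put $\mathring q=\rho^{P,\mathring\pi}$. Let $\mathrm{dev}_t$ be the conditional probability that episode $t$ takes some action not prescribed by $\mathring\pi$.

**Lemma B.2.** There is $\Gamma=\mathrm{poly}(H,S,A)\log^2T$ with the following property. For each $\delta\in(0,1]$, a polynomial-time algorithm that does not know $P$ satisfies
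$$\mathbb E\sum_{t\le\varsigma}\langle\rho_t-\mathring q,m_t\rangle\le\delta\,\mathbb E\sum_{t\le\varsigma}\mathrm{dev}_t+\Gamma\delta^{-1/(\alpha-1)}$$
for every $\mathring\pi$, every stopping time $\varsigma\le T$, and every adversary with $\sigma\le2$.

*Proof.* Here $\lesssim$ and $O(\cdot)$ hide $\mathrm{poly}(H,S,A)$. By rescaling the losses and $\delta$, it suffices to prove the bound up to such factors for $\sigma=1$.

Clip the losses to $[-\tau,\tau]$, where now $\tau=\delta^{-1/(\alpha-1)}\ge1/\delta$. Each mean changes by at most $\delta$, and $\|\rho_t-\mathring q\|_1\le2H\,\mathrm{dev}_t$. So we may assume $|\ell_t|\le\tau$ and $\mathbb E_t\ell_t^2\le\tau\delta$.

**Algorithm.** Start a new epoch whenever a visit count doubles or first becomes positive. There are $O(\log T)$ epochs. Let $\hat P$ be the add-one estimate at the start of the epoch. By Bernstein's inequality, with probability at least $1-1/T$, the squared Hellinger distance between $\hat P(\cdot|e)$ and $P(\cdot|e)$ is always at most
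$$h(e)=\min\{1,\ C_0S\log(SAT)/(n(e)+1)\},$$
where $C_0$ is an absolute constant. In each epoch, run a fresh FTRL over $\mathcal Q(\hat P)$ with barrier $K\sum_e\log x(e)$. With iterate $x_t$ and $\epsilon_t=\langle x_t,h\rangle$, use
$$\hat\ell_t(e)=\frac{\mathbb 1_t(e)\ell_t(e)-J\epsilon_t/\delta}{x_t(e)}.$$
Here $J$ is a sufficiently large polynomial in $H,S,A$, and $K=2H(1+J)\tau$.

**Change of measure.** Expanding $Q'-Q$ in terms of $\sqrt{Q'}-\sqrt Q$ shows that, for laws $Q,Q'$ and $\delta'\in(0,1]$,
$$|\mathbb E_Qf-\mathbb E_{Q'}f|\le\delta'\,\mathbb E_Q|f|+4\|f\|_\infty\mathrm{Hel}^2(Q,Q')/\delta'.\tag{11}$$
Replace the kernel one layer at a time and use the triangle inequality. This shows that the learner's trajectory laws under $P$ and $\hat P$ satisfy $\mathrm{Hel}^2\lesssim\min(\epsilon_t,\langle\rho_t,h\rangle)$. Then (11) gives
$$|\rho_t(e)-x_t(e)|\le\delta'x_t(e)+O(\epsilon_t/\delta'),\qquad\sum_s\sum_{a\ne\mathring\pi(s)}x_t(s,a)\lesssim\mathrm{dev}_t+\epsilon_t,\qquad\epsilon_t\lesssim\langle\rho_t,h\rangle.\tag{12}$$
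In particular, $\mathbb E\sum_t\epsilon_t\lesssim\log^2T$.

**Bias.** Put $\hat q=\rho^{\hat P,\mathring\pi}$ and $Y_t=(\epsilon_t/\delta)(1+\sum_e\hat q(e)/x_t(e))$. Couple the trajectories of the learner and $\mathring\pi$ so that they coincide until the first deviation and are independent afterwards. The same layer-by-layer argument bounds the squared Hellinger distance for this coupled process by $O(\epsilon_t+\langle\hat q,h\rangle)$.

Apply (11) to the difference of the two total mean losses, which vanishes unless there is a deviation. Since $h(e)\le\epsilon_t/x_t(e)$,
$$\langle\rho_t-\mathring q,m_t\rangle\le\langle x_t-\hat q,m_t\rangle+O(\delta\,\mathrm{dev}_t+Y_t).$$
By (12), replacing $m_t$ on the right by $m_t\rho_t/x_t$ costs at most $\delta\|x_t-\hat q\|_1+O(Y_t)\lesssim\delta\,\mathrm{dev}_t+Y_t$. For large $J$, the bonus cancels all terms containing $\hat q/x_t$. Thus
$$\langle\rho_t-\mathring q,m_t\rangle\le\mathbb E_t\langle x_t-\hat q,\hat\ell_t\rangle+O(\delta\,\mathrm{dev}_t+\epsilon_t/\delta).$$

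Also $\mathbb E_t\hat\ell_t\le2$ and $\mathbb E_t\langle x_t,\hat\ell_t\rangle\ge-H-O(\epsilon_t/\delta)$. So the last display holds with any other occupancy in place of $\hat q$ after adding $5H$. We may therefore mix $\hat q$ with the epoch's first iterate, at weight $1/T$, for a total cost $O(1)$. The FTRL penalty against this mixture is at most $KSA\log T$ per epoch.

**Stability.** Following Jin et al. (2021), replace the importance-weighted part of $\hat\ell_t$ by its advantage function under $\hat P$ and the current policy $\pi_t$. This shifts the loss by a constant on $\mathcal Q(\hat P)$. The shifted loss at $(s,a)$, multiplied by $x_t(s,a)$, equals
$$\sum_e\mathbb 1_t(e)\ell_t(e)\phi_e(s,a)-J\epsilon_t/\delta,\qquad\phi_e(s,a)=\widehat\Pr(s,a\mid e)-\pi_t(a|s)\widehat\Pr(s\mid e).$$
Here $\widehat\Pr$ denotes conditional visit probabilities under $(\hat P,\pi_t)$, and $\phi_e=0$ on layers after $e$. This quantity is at most $K/2$ in absolute value.

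We have $|\phi_e|\le1$, $\sum_a\phi_e(s,a)=0$, and $\sum_ex_t(e)|\phi_e(s,a)|\le2Hx_t(s,a)$. The second fact bounds the term of $\mathring\pi(s)$ by those of the other actions. With (12), these give
$$\sum_e\rho_t(e)\|\phi_e\|_1\lesssim\mathrm{dev}_t+\epsilon_t.$$
The expected quadratic term in Lemma C.4 is therefore $O(\delta\,\mathrm{dev}_t+\epsilon_t/\delta)$. Summing the bias, penalty and stability terms gives $O(\delta\,\mathbb E\sum_t\mathrm{dev}_t+\tau\log^2T)$. ∎

### B.5 Proof of Theorem 5.2

Assume $\Gamma\ge H$. Let $\hat\pi_t(s)$ be a most frequently played action at $s$ before episode $t$, and put $o_t(s,a)=\mathbb 1[a\ne\hat\pi_t(s)]$. A step with $o_t=1$ is *off-candidate*. For $k\ge1$, set
$$\delta_k=2^{-k},\qquad B_k=\Gamma\delta_k^{-1/(\alpha-1)},\qquad n_k=B_k/\delta_k,$$
so that $B_k=\Gamma^{1-\gamma}n_k^\gamma$. Let $k^*\ge0$ be maximal with $5\sum_{k\le k^*}B_k\le\eta T^\gamma$.

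**Algorithm 3 (`HT-Exact-BoBW`).** In stage $k=1,\dots,k^*$, run a fresh learner from Lemma B.2 with resolution $\delta_k$ on the losses $\ell_t-\delta_ko_t$. End the stage after the episode in which it accumulates $n_k$ off-candidate steps. After stage $k^*$, switch to a fresh copy of Algorithm 1 with horizon $T$.

If $T$ is so small that the remainder in Proposition 5.1 exceeds $T^\gamma$, switch to the algorithm of Appendix B.3 instead. Always making that choice gives the efficient version in Theorem 5.3. Either guarantee applies to a shortened run, since the adversary can pad it with zero losses. In both cases the regret after the switch is at most $VT^\gamma$, with $V=\mathrm{poly}(H,S,A)$.

**Adversarial Regime.** Fix any $\mathring\pi$. A first deviation from it is either off-candidate, or occurs at a state where $\hat\pi_t$ and $\mathring\pi$ disagree. The probability of reaching $s$ without deviating is at most $\mathring q(s)$. Hence
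$$\mathrm{dev}_t\le\langle\rho_t,o_t\rangle+\langle\mathring q,o_t\rangle.$$
The true regret is the regret on the modified losses plus $\delta_k\mathbb E\sum_t\langle\rho_t-\mathring q,o_t\rangle$. On applying Lemma B.2, the terms $\langle\mathring q,o_t\rangle$ cancel. Conditional on its start, stage $k$ thus has regret at most
$$2\delta_k(n_k+H)+B_k\le5B_k.$$
All stages together cost at most $\eta T^\gamma$. Proposition 5.1 now gives part 1.

**Self-Bounding Regime.** Let $\hat N$ count the off-candidate steps, and let $N$ count the steps that deviate from $\mathring\pi$. The action $\mathring\pi(s)$ can be off-candidate only while its count is at most that of another action at $s$. So $\hat N\le2N+S$.

Let $\hat k$ be the last stage begun, counting the switch as stage $k^*+1$. Maximality of $k^*$ gives $\eta T^\gamma\le C_\alpha B_{k^*+1}$. If $\hat k\ge2$, then $\hat N\ge n_{\hat k-1}$. By Jensen's inequality,
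$$\mathrm{Reg}_T(\mathring\pi)\le C_\alpha(1+V/\eta)\,\mathbb EB_{\hat k}\le C_\alpha(1+V/\eta)\big(\Gamma+\Gamma^{1-\gamma}(\mathbb EN+S)^\gamma\big).\tag{13}$$
The self-bounding condition gives $\Delta_{\min}\mathbb EN\le\mathrm{Reg}_T(\mathring\pi)+C_{\rm sb}$. Substituting this in (13) and applying Young's inequality proves part 2.

Finally, let $\eta=1/\log(2T)$ and fix a stochastic instance. Then $n_{k^*}\ge T/\mathrm{polylog}(T)$. By Markov's inequality, the switch contributes at most $VT^\gamma\,\mathbb E\hat N/n_{k^*}=o(1)(\mathbb EN+1)$. The stages contribute at most the right side of (13) without the factor $1+V/\eta$. Using $\Delta_{\min}\mathbb EN\le\mathrm{Reg}_T(\mathring\pi)$ again gives regret $O(\log^2T)$. The comparison with $R_T(P)$ follows from Theorem 4.2. ∎

## Appendix C: Auxiliary Lemmas

**Lemma C.1.** For $\alpha\in(1,2]$, we have $d(x,x')\ge(1-\gamma)(\sqrt x-\sqrt{x'})^2$. The pair $(1,1)$ is admissible, and $\gamma\le\kappa\le2$.

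*Proof.* The first claim is the weighted AM–GM inequality $(2\gamma-1)x'+2(1-\gamma)\sqrt{xx'}\ge x^{1-\gamma}x'^\gamma$. Next,
$$\max_y\{y(x-x')-|y|^\alpha(x+x')\}=\frac{1-\gamma}{\alpha^{1/(\alpha-1)}}(x+x')\Big(\frac{|x-x'|}{x+x'}\Big)^{\frac\alpha{\alpha-1}}.$$
Both $\alpha^{1/(\alpha-1)}$ and $\alpha/(\alpha-1)$ are at least $2$. So the maximum is at most $(1-\gamma)(x-x')^2/(2(x+x'))\le(1-\gamma)(\sqrt x-\sqrt{x'})^2$, and $(1,1)$ is admissible. Taking $y=z=x=1$ and $x'=0$ in (1) gives $\lambda_0\ge\gamma$. ∎

**Lemma C.2 (Duality).** Let $f:X\to\mathbb R$ and $m:X\to[0,\infty)^k$. Let $V$ be the supremum of the finite sums $\sum_ja_jf(x_j)$, including the empty sum, over $a_j>0$ with $\sum_ja_jm(x_j)<\mathbf 1$ coordinatewise. If $V<\infty$, then
$$V=\min\Big\{\sum_i\lambda_i:\ \lambda\ge0,\ f\le\langle\lambda,m\rangle\text{ on }X\Big\}.$$

*Proof.* Every feasible $\lambda$ bounds $V$ from above. Conversely, replace $\mathbf 1$ by a budget $b\in(0,\infty)^k$. The value $V(b)$ is finite, concave, nondecreasing and positively homogeneous. A supergradient $\lambda$ at $\mathbf 1$ therefore satisfies $\lambda\ge0$, $\sum_i\lambda_i=V$ and $V(b)\le\langle\lambda,b\rangle$. Letting $b$ decrease to $m(x)$ gives $f(x)\le\langle\lambda,m(x)\rangle$. ∎

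**Lemma C.3 (Schedule).** If $\beta_T=1$ and $\beta_{t-1}=\beta_t+k\beta_t^{1-\alpha}$ with $k\in[1/2,2]$, then $\beta_0\le(\alpha kT)^\gamma+C_\alpha$.

*Proof.* For $x\ge0$ we have $1+\alpha x\le(1+x)^\alpha\le1+\alpha x+x^2$. Hence $\alpha k\le\beta_{t-1}^\alpha-\beta_t^\alpha\le\alpha k+k^2/\beta_t^\alpha$. Summing gives $\beta_0^\alpha\le\alpha kT+O(\log T)$, and concavity of $x^\gamma$ finishes the proof. ∎

**Lemma C.4 (Log-Barrier Stability).** Let $\Phi(L)=\max_x\{f(x)+K\sum_i\log x_i-\langle x,L\rangle\}$ over a convex set, where $f$ is concave, and let $x$ be the maximizer. If $|x_ig_i|\le K/2$ for all $i$, then
$$\Phi(L+g)\le\Phi(L)-\langle x,g\rangle+\sum_i(x_ig_i)^2/K.$$

*Proof.* At a point with coordinates $r_ix_i$, the original objective is at most $\Phi(L)-K\sum_i(r_i-1-\log r_i)$. Put $a=x_ig_i/K$. The maximum over $r>0$ of $x_ig_i(1-r)-K(r-1-\log r)$ is $K(a-\log(1+a))\le Ka^2$. Sum over $i$. ∎
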